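# Detector Width as an Exact Positron Range in Single-Ring Emission Tomography

Claude

*Autonomous unpublished manuscript*

*Abstract*—For detectors of nonzero width, the probability $p(x,d)$ that an emission at $x$ is counted in tube $d$ varies both along and across the tube. Emission data are therefore regarded as only approximately line integrals. We show that for a circular ring the mean counts are, up to known factors, exactly the line integrals of a blurred but nonnegative emission density.

Let the ring be the unit circle of the complex plane, and let the detectors be arcs of length $2h<\pi$. For two disjoint detectors, wherever they are placed, let $L(d)$ be the chord joining their midpoints. Then for $|x|<\cos h$,

$$p(x,d)=\frac{h^2}{\pi}\,|L(d)|\int_{L(d)}k(x,y)\,|dy|,$$

where $k(x,\cdot)$ is an elementary probability density on an ellipse with foci $e^{\pm ih}x$, the same for every $d$. Detector width thus acts exactly like a positron range.

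A nonnegative range law also exists for every log-concave detector response supported in $[-H,H]$, $H<\pi/2$, when $|x|\le\cos H$. For symmetric unimodal responses it exists when $|x|\le\frac12\cos H$, and it can fail at any point with $\frac12\le|x|<1$. Finally, the circle is the only convex ring on which arbitrarily narrow equal detectors admit a range law, even a signed one, throughout an open set of source points.

## I. INTRODUCTION

In positron emission tomography, an emission at $x$ sends two photons along a line of uniformly distributed direction. They strike two of the $n$ equal arcs of a detector circle, and this pair of arcs, the tube $d$, is all that is recorded. An emission density $\lambda$ gives the mean counts

$$\lambda^*(d)=\int\lambda(x)\,p(x,d)\,dx, \tag{1.1}$$

where $\pi p(x,d)$ is the angle of view from $x$ into $d$.

Shepp and Vardi [1] stress that (1.1) is not the strip integral of transmission tomography. They suggest the discrepancy as a cause of the cupping in their convolution-backprojection image. In most of their own computations they replace $p$ by simpler weights, which they note would be exact under an invented physics: the positron travels a distance $\rho$ with density $\rho/(R\sqrt{R^2-\rho^2})$, and the photons are confined to $n$ directions. We ask whether this device can be applied to the true weights. *Is there a positron range which, with isotropic photons and infinitely narrow detectors, reproduces $p(x,d)$ exactly?*

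Finitely many tubes could be fitted in many artificial ways, so we require one range to serve for all positions of the two detectors. Identify the plane with $\mathbb C$, write $x\cdot y=\operatorname{Re}x\bar y$, and let the ring be the unit circle. A *detector response* is a probability density $a$ on $\mathbb R$. If the photons arrive at $e^{i\alpha}$ and $e^{i\beta}$, the *recorded line* joins $e^{i(\alpha+u)}$ and $e^{i(\beta+v)}$, where the errors $u,v$ are independent with density $a$. The model of [1] corresponds to the uniform density $U_h$ on $[-h,h]$, with $h=\pi/n$. Indeed, the recorded pair of angles then has density $p(x,d)/4h^2$ at the midpoints of two disjoint arcs forming a tube $d$.

For a finite signed measure $\mu$ of compact support, let $\Pi\mu$ be the $\mu$-mixture over $y$ of the distribution of an isotropic line through $y$. We call $\mu$ a *range law* at $x$ if $\Pi\mu$ is the distribution of the line recorded from an emission at $x$. A range law has total mass one. It is unique, since a measure is determined by almost all of its projections.

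There is little reason to expect one to exist. The profile of a tube near $x$ is roughly a trapezoid whose shape changes with direction, while the projections of a measure must satisfy infinitely many moment conditions [2]. Moreover, inverting the Radon transform does not preserve positivity. Nevertheless we prove the following in Section II.

*Theorem 1:* Let $0<h<\pi/2$ and $a=U_h$. At every $|x|<1$ the range law exists and is a probability measure on the closed disk. With $\rho_\pm=|y-e^{\pm ih}x|$, its density inside the ring is

$$k(x,y)=\frac{1}{2\pi h^2(1-|y|^2)}\operatorname{arccosh}\frac{4\sin^2h-\rho_+^2-\rho_-^2}{2\rho_+\rho_-} \tag{1.2}$$

on the ellipse $E(x)=\{y:\rho_++\rho_-<2\sin h\}$, and zero elsewhere. If $|x|<\cos h$, there is no mass on the ring, and for every tube formed by two disjoint arcs of length $2h$,

$$p(x,d)=\frac{h^2}{\pi}\,|L(d)|\int_{L(d)}k(x,y)\,|dy|. \tag{1.3}$$

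In these units the patient circle of [1] has radius $1/\sqrt2$, so (1.3) applies there for every $n\ge5$. Section III treats other responses, and Section IV other ring shapes. We consider a single planar ring, without attenuation, scatter in the patient, or dependence of the response on the angle of incidence.

It is classical that a beam profile which is the same at every depth and in every direction amounts to a convolution of the image [3]. Varying profiles have been treated by approximation in projection space [4]. In emission tomography, a blur of the image is widely used as an approximate model of detector resolution [5], [6]. The closest exact description of (1.1) is due to Mair [7], who expresses each tube mean by four weighted line integrals involving the Green function and Poisson kernel of the disk. Formula (1.3) uses one unweighted line integral of a nonnegative local kernel. Exact kernels are also known in photoacoustic tomography [8], where each measurement involves one detector and the blur is an average of rotations.

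The special role of the circle is visible in the expansion of the Radon transform in Zernike polynomials [9], and in Monard's relation between a differential operator on the disk and the variation of a chord's opening angle [10]. These give a spectral route from filters in the endpoint angles to operators on images, so the existence of a signed operator is close to known facts. To our knowledge the kernel (1.2), its positivity, and Theorems 2 and 3 are new. The proof of Theorem 3 starts from the second of the moment conditions in [2]. Boman [11] has used those conditions to characterize ellipsoids in a different problem.

## II. THE RANGE LAW FOR EQUAL ARCS

Let $L(\theta,\psi)=\{y:y\cdot e^{i\theta}=\cos\psi\}$ be the line through $e^{i(\theta\pm\psi)}$. Each chord has one representation with $0\le\theta<\pi$ and $0<\psi<\pi$. If $\mu$ has area density $m_0$ inside the ring and arc density $m_1$ on it, then $\pi\,\Pi\mu$ has density

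$$\sin\psi\int_{L(\theta,\psi)}m_0\,|dy|+m_1(e^{i(\theta+\psi)})+m_1(e^{i(\theta-\psi)}) \tag{2.1}$$

with respect to $d\theta\,d\psi$. An isotropic line through $x$ is $L(\theta,\psi_x)$, where $\theta$ is uniform and $\psi_x=\arccos(x\cdot e^{i\theta})$.

We first treat errors which move the line parallel to itself. For $|x|<1$ and $0<\tau<\pi/2$, put

$$A=\cos\tau-x\cdot y,\qquad c^2=(1-|x|^2)(1-|y|^2).$$

Let $W_\tau(x,\cdot)$ be the signed measure with area density

$$\frac{A}{\pi(1-|y|^2)\sqrt{c^2-A^2}}\quad\text{on }\{A^2<c^2\}, \tag{2.2}$$

together with arc length on the part of the ring where $A<0$. If $|x|\le\cos\tau$, it is nonnegative and has no mass on the ring. For $x=0$ and small $\tau$, the measure $W_\tau/2\tau$ is to first order the range invented in [1], with $R=\tau$.

*Lemma 1:* If $t$ is uniform on $(-\tau,\tau)$ and independent of $\theta$, then $L(\theta,\psi_x+t)$ has distribution $\Pi W_\tau(x,\cdot)/2\tau$.

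*Proof:* We must show that (2.1), for $W_\tau$, counts the $t\in(-\tau,\tau)$ with $\cos(\psi_x+t)=\cos\psi$. That number is

$$\mathbf 1\{\kappa<1\}+\mathbf 1\{\kappa<-1\},\qquad \kappa=\frac{\cos\tau-\cos\psi\cos\psi_x}{\sin\psi\sin\psi_x}. \tag{2.3}$$

Rotate so that $\theta=0$, and write

$$y=\cos\psi+i\sin\psi\tanh\eta,\qquad x=\cos\psi_x+i\sin\psi_x\tanh\eta_0.$$

Along the chord we have $\sin\psi\,|dy|/(1-|y|^2)=d\eta$, and

$$A/c=f(\eta)=\kappa\cosh\eta_0\cosh\eta-\sinh\eta_0\sinh\eta.$$

Now $f''=f$ and $1-f^2=M-f'^2$, where $M=(1-\kappa^2)\cosh^2\eta_0$. The first term of (2.1) is therefore

$$\frac1\pi\int_{f'^2<M}\frac{f''\,d\eta}{\sqrt{M-f'^2}}. \tag{2.4}$$

Apart from a null set of lines there are three cases.

1. If $\kappa>|\tanh\eta_0|$, then $f'$ increases from $-\infty$ to $\infty$, so (2.4) equals $\mathbf 1\{\kappa<1\}$. Since $A>0$ at both ends of the chord, the ring contributes nothing.
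2. If $\kappa<-|\tanh\eta_0|$, then likewise (2.4) equals $-\mathbf 1\{\kappa>-1\}$, and the ring contributes 2.
3. If $|\kappa|<|\tanh\eta_0|$, then $f$ is odd about its zero, so (2.4) vanishes. The ring contributes 1.

In each case the sum agrees with (2.3) almost everywhere. ∎

In all three cases, (2.4) with $|f''|$ in place of $f''$ is at most 1. The measures $W_\tau$ thus have uniformly bounded total variation and may be mixed.

*Proof of Theorem 1:* Write $u=\sigma+t$ and $v=\sigma-t$. The recorded line is $L(\theta+\sigma,\psi_x+t)$, and $(\sigma,t)$ is uniform on $|\sigma|+|t|<h$. Conditioning on $\sigma$ and using Lemma 1, we obtain the range law

$$K_h(x,\cdot)=\frac1{2h^2}\int_{-h}^hW_{h-|\sigma|}(e^{i\sigma}x,\cdot)\,d\sigma. \tag{2.5}$$

Its part on the ring is nonnegative, and vanishes if $|x|\le\cos h$.

To evaluate the interior part, fix $y\ne e^{\pm ih}x$. For $0\le\sigma\le h$, the numerator in (2.2) is

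$$A(\sigma)=\operatorname{Re}\,[e^{i\sigma}(e^{-ih}-x\bar y)].$$

Hence $A''=-A$ and $A^2+A'^2=|1-e^{ih}x\bar y|^2=c^2+\rho_+^2$. With $\Phi(z)=\operatorname{sgn}(z)\operatorname{arccosh}\max(|z|,1)$, it follows that

$$\int_0^h\frac{A\,\mathbf 1\{A^2<c^2\}}{\sqrt{c^2-A^2}}\,d\sigma=\Phi\!\left(\frac{A'(0)}{\rho_+}\right)-\Phi\!\left(\frac{A'(h)}{\rho_+}\right).$$

The last term is zero, because $|A'(h)|=|\operatorname{Im}e^{ih}x\bar y|\le|x|\rho_+$. Negative $\sigma$ are handled by reflection. The whole integral is thus $\Phi(C_+)+\Phi(C_-)$, where, with $\ell=2\sin h$,

$$C_\pm=\frac{\sin h\pm\operatorname{Im}x\bar y}{\rho_\pm}=\frac{\ell^2+\rho_\pm^2-\rho_\mp^2}{2\ell\rho_\pm}. \tag{2.6}$$

Since $|\rho_+-\rho_-|\le|x|\ell<\ell$, both $C_\pm$ exceed $-1$, and each exceeds 1 exactly when $\rho_++\rho_-<\ell$. We also have, for all such $y$ in the plane,

$$\rho_+C_++\rho_-C_-=\ell,\qquad \rho_\pm^2(C_\pm^2-1)=c^2-A(0)^2.$$

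The second identity shows that $c^2>0$ on $E(x)$, so $E(x)$ lies inside the ring. Writing $C_\pm=\cosh\gamma_\pm$ there, with $\gamma_\pm>0$, we get

$$\begin{aligned}\ell^2&=(\rho_+\cosh\gamma_++\rho_-\cosh\gamma_-)^2-(\rho_+\sinh\gamma_+-\rho_-\sinh\gamma_-)^2\\&=\rho_+^2+\rho_-^2+2\rho_+\rho_-\cosh(\gamma_++\gamma_-).\end{aligned}$$

This proves (1.2), and with it the positivity of $K_h$.

Finally let $|x|<\cos h$ and $L(d)=L(\theta,\psi)$. For each measure mixed in (2.5), case 1 of Lemma 1 applies to every chord, without exception. By Tonelli's theorem,

$$2h^2\sin\psi\int_{L(d)}k(x,y)\,|dy|=\int_{-h}^h\mathbf 1\{|\psi_x(\theta-\sigma)-\psi|<h-|\sigma|\}\,d\sigma.$$

The condition on the right says that the line through $x$ with normal angle $\theta-\sigma$ ends in the two arcs of $d$. The right side is therefore $\pi p(x,d)$. Since $|L(d)|=2\sin\psi$, this is (1.3). ∎

Suppose now that $\lambda$ vanishes outside $|x|<\cos h$, and put $K\lambda(y)=\int\lambda(x)k(x,y)\,dx$. Then (1.1) becomes

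$$\lambda^*(d)=\frac{h^2}{\pi}\,|L(d)|\int_{L(d)}K\lambda\,|dy|. \tag{2.7}$$

The exact Poisson likelihood is thus a line-integral likelihood composed with a blur which preserves nonnegativity and total counts. The blurred image of a point $x\ne0$ has two logarithmic peaks, at the foci $e^{\pm ih}x$.

We next show that this blur obeys a maximum principle:

$$\inf_{E(y)}\lambda\ \le\ \Big(\frac{h}{\sin h}\Big)^2K\lambda(y)\ \le\ \sup_{E(y)}\lambda. \tag{2.8}$$

For an isotropic line through $y$, the mean of $\cos(\alpha-\beta)=2\cos^2\psi-1$ is $|y|^2-1$. The errors multiply this mean by $(\sin h/h)^2$. Hence

$$\int(1-|y|^2)\,k(x,y)\,dy=\Big(\frac{\sin h}{h}\Big)^2(1-|x|^2).$$

By (1.2), $(1-|y|^2)k(x,y)$ is symmetric in $x$ and $y$. It follows that $\int k(x,y)\,dx=(\sin h/h)^2$ and that $k(\cdot,y)$ vanishes off $E(y)$, which gives (2.8).

This bears on the cupping seen in [1]. Divide the mean counts by $h^2|L(d)|/\pi$ and invert them exactly, using all tube positions. The result is $K\lambda$. For $n=128$, a flat region is reproduced as exactly flat, at about $0.9998$ of its level, wherever $E(y)$ lies within it. Next to a brighter skull the image does not fall below that level. So the nonconstancy of $p(x,d)$ does not by itself produce a dip. The argument does not cover the sampling, filtering, or normalization errors of a particular algorithm.

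## III. OTHER DETECTOR RESPONSES

A detector may have a rounded response, or a narrow core with wide tails. Positivity of the range law depends on this shape.

*Theorem 2:* Let $0<H<\pi/2$. In (a)–(c), responses vanish outside $[-H,H]$.

(a) A log-concave response has a nonnegative range law at every $|x|\le\cos H$.

(b) A response which is even and nonincreasing on $(0,\infty)$ has a nonnegative range law at every $|x|\le\frac12\cos H$.

(c) If $\frac12\le|x|<1$, there is a response $(1-\epsilon)U_w+\epsilon U_H$, with $0<w<H$ and $0<\epsilon<1$, whose range law at $x$ has negative density on a nonempty open set.

(d) A centered Gaussian response has a nonnegative range law, on the closed disk, at every $|x|<1$.

The critical radius for symmetric unimodal responses therefore lies between $\frac12\cos H$ and $\frac12$. For narrow responses it tends to half the radius of the ring, which is well inside the patient circle of [1].

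*Proof of (a):* The density $2a(\sigma+t)a(\sigma-t)$ of $(\sigma,t)$ is even and log-concave in $t$, and vanishes for $|t|>H$. Given $\sigma$, the law of $t$ is thus a mixture of uniform laws on $(-\tau,\tau)$ with $\tau\le H$. By Lemma 1, the range law is a mixture of the probability measures $W_\tau(e^{i\sigma}x,\cdot)/2\tau$. ∎

*Proof of (d):* An isotropic line through a point of the ring has its other end uniform on the ring. So for $|x|=1$ we may take $K_h(x,\cdot)$ to be uniform on the arc of half-length $h$ about $x$. Then $K_h$ is a Markov kernel on the closed disk, and adding errors with density $U_h$ carries $\Pi\mu$ to $\Pi(\mu K_h)$. Consequently $K_h^m(x,\cdot)$ is the range law for the $m$-fold convolution of $U_h$.

Let $m\to\infty$ with $mh^2$ fixed. By the central limit theorem and the weak continuity of $\Pi$, any weak limit of these probability measures is the range law for the Gaussian of variance $mh^2/3$. ∎

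For (b) and (c) we need (1.2) for intervals that are not centered. Fix $x$ and $y$ with $|y|\ne r=|x|$, and put $\rho(u)=|y-e^{iu}x|$. This function is smooth and positive, and

$$\rho(u)\rho'(u)=\operatorname{Im}e^{iu}x\bar y,\qquad|\rho'|\le r.$$

Consider an interval with ends $u,v$ and half-length $\tau<\pi/2$, and let $\ell=2\sin\tau$. Call it *active* if $\rho(u)+\rho(v)<\ell$. Define

$$G(u,v)=\operatorname{arccosh}\max\Big(1,\frac{\ell^2-\rho(u)^2-\rho(v)^2}{2\rho(u)\rho(v)}\Big),\qquad C(v;u)=\frac{\ell^2+\rho(v)^2-\rho(u)^2}{2\ell\rho(v)}.$$

As in Section II, being active is equivalent to $G>0$, and also to $C(v;u)>1$. Rotating (2.6) gives

$$\begin{aligned}\rho(v)\,C(v;v\mp2\tau)&=\sin\tau\pm\operatorname{Im}e^{i(v\mp\tau)}x\bar y\\&=(1-e^{iv}x\cdot y)\sin\tau\pm\rho(v)\rho'(v)\cos\tau.\end{aligned} \tag{3.1}$$

For an active interval, with $C=C(v;u)$, the definitions give

$$\rho(u)\cosh G=\ell C-\rho(v),\qquad\rho(u)\sinh G=\ell\sqrt{C^2-1}. \tag{3.2}$$

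Differentiating $\cosh G$ and using (3.2), we find that when the end $v$ moves outward, $G$ changes at the rate

$$\frac{\cos\tau\mp\rho'(v)\,C}{\rho(v)\sqrt{C^2-1}}. \tag{3.3}$$

In (3.1) and (3.3) the upper signs apply when $v$ is the right end.

The distribution of the recorded line is linear in the joint law of the errors. By Theorem 1 and a rotation, Lebesgue measure on the square $[u,v]^2$ of errors corresponds to the interior density $2G(u,v)/[\pi(1-|y|^2)]$. For $0<w\le H$ we have the identity of measures

$$[-w,w]\times[-H,H]+[-H,H]\times[-w,w]=[-H,w]^2+[-w,H]^2-[-H,-w]^2-[w,H]^2.$$

The left side therefore corresponds to the interior density

$$\frac{2\,[N(w)-N(-w)]}{\pi(1-|y|^2)},\qquad N(w)=G(-H,w)-G(w,H). \tag{3.4}$$

*Lemma 2:* If $r\le\frac12\cos H$, then $N(w)\ge N(0)$ for $0\le w\le H$.

The proof is given in the Appendix.

*Proof of (b):* Conjugating $x$ and $y$ replaces $N(w)$ by $-N(-w)$. Lemma 2 thus also gives $N(-w)\le N(0)$, so (3.4) is nonnegative. There is no mass on the ring, since $r\le\cos H$. Both statements remain true with $H$ replaced by any smaller positive number.

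The response is a mixture of the densities $U_w$, $0<w\le H$. The joint law of the errors is therefore a mixture of the laws $\frac12(U_w\otimes U_{w'}+U_{w'}\otimes U_w)$, and each of these has just been shown to give a nonnegative range law. ∎

*Proof of (c):* Take $y=x(1-it/r)$ with $t>0$. Then $\rho(0)=t$, $\rho'(0)=r$, and $x\cdot y=r^2$. With $q=\cos(H/2)$, (3.1) gives

$$C(0;\mp H)=z\pm rq,\qquad z=(1-r^2)\sin(H/2)/t.$$

Since $r(1+2rq)\ge(1+q)/2>q$, choosing $t$ so that $z$ is slightly below $1+rq$ makes

$$C(0;H)<1<C(0;-H),\qquad r\,C(0;-H)>q.$$

Thus $[-H,0]$ is active, which implies $|y|<1$, and $[w,H]$ is inactive for $w$ near 0. By (3.3), $N'(0)<0$.

Fix $w>0$ so small that $N(w)<N(-w)$ and $G(-w,w)=0$. For the response $(1-\epsilon)U_w+\epsilon U_H$, the density of the range law at $y$ is a positive multiple of

$$\frac{\epsilon(1-\epsilon)}{wH}\,[N(w)-N(-w)]+\frac{\epsilon^2}{H^2}\,G(-H,H).$$

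This is negative for small $\epsilon$, and the density is continuous near $y$. ∎

## IV. OTHER RING SHAPES

Let $\Gamma$ be the boundary of any bounded convex open set; polygons are allowed. Define the recorded line as before, with independent errors uniform on $[-h,h]$ and measured in arc length along $\Gamma$.

*Theorem 3:* Suppose that every point of some open disk $\Omega$ inside $\Gamma$ has a range law, possibly signed, for arbitrarily small values of $h$. Then $\Gamma$ is a circle.

*Proof:* We first extract a condition on second moments. Fix $x\in\Omega$. Let the line through $x$ with unit direction $e$ meet $\Gamma$ at $z_1$ and $z_2$, with $x=tz_1+(1-t)z_2$. Call the line *regular* if neither end is one of the countably many corners of $\Gamma$, and let $T_1,T_2$ then be the unit tangents at the ends.

The recorded line contains a point which is within $h$ of $x$ and equals $x+tuT_1+(1-t)vT_2+o(h)$. Its direction $e'$ tends to $e$ as $h\to0$. Let $S$ be its distance from $x$, and let $\chi$ be a continuous function of unoriented direction. By dominated convergence, $3h^{-2}\,\mathbb E[\chi(e')S^2]$ tends to the average over $e$ of $\chi(e)V(x,e)$, where

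$$V(x,e)=t^2(e\times T_1)^2+(1-t)^2(e\times T_2)^2.$$

Here $\times$ denotes the determinant of two vectors.

If $\mu$ is a range law at $x$, then $\mathbb E[\chi(e')S^2]$ is the average of $\chi(e)\int(e\times(y-x))^2\mu(dy)$. This vanishes whenever $\chi$ is orthogonal to all quadratic forms in $e$. Hence $V(x,\cdot)$ agrees with a quadratic form $Q(x,\cdot)$ for almost all directions. By continuity of the tangent away from corners, it does so for all regular ones.

We next show that $Q$ is a polynomial in $x$. For fixed $e$, the function $V(\cdot,e)$ is bounded and measurable, and is quadratic along every regular line of direction $e$. So $\partial_e^3Q(\cdot,e)=0$ in $\Omega$ in the sense of distributions, where $\partial_e=e\cdot\nabla_x$. Each coefficient of $Q$ is a linear combination of $Q(\cdot,e_1)$, $Q(\cdot,e_2)$, $Q(\cdot,e_3)$ for any three distinct directions. It is therefore annihilated by $\partial_{e_1}^3\partial_{e_2}^3\partial_{e_3}^3$. Letting the directions merge, we see that it is annihilated by $\partial_e^9$ for every $e$, and so agrees almost everywhere with a polynomial.

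Replace $Q$ by this polynomial, defined on the whole plane. For almost every line meeting $\Omega$, and by continuity for every regular one,

$$Q(tz_1+(1-t)z_2,\,e)=t^2(e\times T_1)^2+(1-t)^2(e\times T_2)^2\quad\text{for all real }t. \tag{4.1}$$

By homogeneity, $e$ may be any vector parallel to the line.

Put $t=1$. At each point $z\in\Gamma$ that is not a corner, $Q(z,e)=(e\times T(z))^2$ for infinitely many directions, and hence for all. The matrix $TT^{\mathsf T}$ is thus the restriction of a polynomial matrix $B(z)$. The one-sided tangents at a corner would be parallel, so there are no corners. Near any $z_0\in\Gamma$, the arc length parametrization solves the analytic equation

$$z'=B(z)T(z_0)/|B(z)T(z_0)|.$$

So $\Gamma$ is real analytic, and a polynomial with infinitely many zeros on $\Gamma$ vanishes on all of $\Gamma$.

Now differentiate (4.1) at $t=1$, with $e=z_2-z_1$. This gives $F_{z_1}(z_2)=0$, where

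$$F_{z_1}(z)=2Q(z_1,z-z_1)+(z-z_1)\cdot(\nabla_xQ)(z_1,z-z_1).$$

The polynomial $F_{z_1}$ has degree at most 3, and its gradient vanishes at $z_1$. It is nonzero, since its quadratic part at $z_1$ is $2((z-z_1)\times T_1)^2$. It vanishes on an arc of $\Gamma$, and hence on $\Gamma$.

Let $F$ be a nonzero real polynomial of least degree vanishing on $\Gamma$. It is irreducible, since one of its factors would have infinitely many zeros on $\Gamma$. By Bézout's theorem it divides every $F_{z_1}$. If $F$ had degree 3, it would be proportional to every $F_{z_1}$, and $\nabla F$ would vanish on $\Gamma$, contradicting minimality. So $\Gamma$ lies on a conic and is an ellipse.

Write it as $(R_1\cos\phi,R_2\sin\phi)$. The entry

$$\frac{R_1^2\sin^2\phi}{R_1^2\sin^2\phi+R_2^2\cos^2\phi}$$

of $TT^{\mathsf T}$ must be a trigonometric polynomial. Unless $R_1=R_2$, it has complex poles. ∎

*Remark:* Besides positron range, [1] discusses the departure of the two photons from a straight line. This effect is not equivalent to a range, even on the circle. A photon leaving $x=r\in(0,1)$ in direction $\omega$ arrives at

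$$\zeta(\omega)=\tfrac r2(1-e^{2i\omega})+e^{i\omega}\sqrt{1-r^2\sin^2\omega}.$$

Let the second direction be $\omega+\pi+\delta$, where $\delta$ is independent of the uniform $\omega$ and $\mathbb E\cos\delta<1$. Expanding in $r$ gives

$$\mathbb E\,\zeta(\omega)\zeta(\omega+\pi+\delta)=\tfrac14r^2(1-\mathbb E\cos\delta)+O(r^3).$$

The left side is analytic for $|r|<1$, so its zeros are isolated. Errors with density $U_h$ only multiply it by $(\sin h/h)^2$. Under a range law, however, the product of the endpoints is $e^{2i\theta}$ with $\theta$ uniform, and has mean zero. So no range law exists, except possibly at isolated radii.

## APPENDIX

We prove Lemma 2. Every interval below lies in $[-H,H]$, so its half-length satisfies $\cos\tau\ge2r$ and $\cos\tau>r$. When an end moves outward, $\ell$ grows at rate $\cos\tau$, while $|\rho'|\le r$. Hence an interval containing an active interval is active.

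Suppose first that $[w,H]$ is active. The $w\ge0$ with this property form an interval starting at 0, and we show that the continuous function $N$ is nondecreasing on it.

If $[-H,w]$ is active too, then by (3.3)

$$\rho(w)N'(w)=\frac{\cos\tau_1-\rho'(w)C_1}{\sqrt{C_1^2-1}}+\frac{\cos\tau_2+\rho'(w)C_2}{\sqrt{C_2^2-1}}, \tag{A1}$$

where $C_1=C(w;-H)$, $C_2=C(w;H)$, and $\tau_1,\tau_2$ are the two half-lengths. Since $0<C_j-\sqrt{C_j^2-1}<1$, the first term exceeds $-\rho'(w)$ and the second exceeds $\rho'(w)$. So $N'(w)>0$.

If $[-H,w]$ is inactive, then apart from one transition value of $w$ only the second term of (A1) is present. The subinterval $[2w-H,w]$ is inactive and has the same length as $[w,H]$. By (3.1),

$$C_2\le C(w;2w-H)+2r\le2.$$

Thus $\cos\tau_2+\rho'(w)C_2\ge0$, and again $N'(w)\ge0$.

Suppose next that $[w,H]$ is inactive. Then $N(w)=g(w)$, where $g(s)=G(-H,s)$. Since $N(0)\le g(0)$ and $g\ge0$, we may assume that $N(0)>0$ and $g(w)<g(0)$. Then $g$ is smooth on $[0,w]$ and attains its minimum there at some $s>0$, with $g'(s)\le0$. Put $\tau=(H+s)/2$. We shall show that

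$$\rho(-H)\cosh N(0)\ \le\ \rho(s)+6r\sin\tau\ \le\ \rho(-H)\cosh g(s). \tag{A2}$$

This gives $N(0)\le g(s)\le N(w)$ and finishes the proof.

For the right inequality, let $C=C(s;-H)$. By (3.3), $g'(s)\le0$ implies $rC\ge\cos\tau$. Hence $r>0$ and $C\ge2$. Since $|y-e^{is}x|=\rho(s)$, the first line of (3.1) gives

$$\rho(s)\,C\le(1-r^2)\sin\tau+r\rho(s).$$

Therefore

$$\rho(s)\le\frac{1-r^2}{2-r}\sin\tau\le(2-3r)\sin\tau,$$

the last step being equivalent to $(1-2r)(3-2r)\ge0$. By (3.2),

$$\rho(-H)\cosh g(s)=2C\sin\tau-\rho(s)\ge4\sin\tau-\rho(s)\ge\rho(s)+6r\sin\tau.$$

For the left inequality, write $\rho_-,\rho_0,\rho_+$ for the values of $\rho$ at $-H,0,H$, and set

$$\varphi(\ell,q)=\operatorname{arccosh}\max\Big(1,\frac{\ell^2-\rho_0^2-q^2}{2\rho_0q}\Big).$$

Then $N(0)=\varphi(\ell,\rho_-)-\varphi(\ell,\rho_+)$ at $\ell=2\sin(H/2)$. Since $\varphi$ is nonincreasing in $q$ and $N(0)>0$, we have $\rho_+>\rho_-$.

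Regard this difference as a function of a free variable $\ell>0$. It is nondecreasing up to $\ell=\rho_0+\rho_+$, because its second term vanishes there. Beyond that point it decreases, because

$$\frac{\partial\varphi}{\partial\ell}=\frac{2\ell}{\sqrt{[(\ell-\rho_0)^2-q^2]\,[(\ell+\rho_0)^2-q^2]}}$$

increases with $q$ on $0<q<\ell-\rho_0$. Hence $N(0)\le\varphi(\rho_0+\rho_+,\rho_-)$, that is,

$$\rho_-\cosh N(0)\le\rho_++\frac{\rho_+^2-\rho_-^2}{2\rho_0}=\rho_++2\rho'(0)\sin H.$$

Finally,

$$\rho_+\le\rho(s)+2r\sin\frac{H-s}2\le\rho(s)+2r\sin\tau,\qquad 2\rho'(0)\sin H\le4r\sin\frac H2\le4r\sin\tau.$$

Adding these gives the left inequality of (A2). ∎
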